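# A Short Proof of the Boosting Bound for Nearly One-Sided Error

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A boosting algorithm repeatedly reweights a sample, obtains a weak hypothesis for each weighting, and combines these hypotheses by a vote. If every weak hypothesis has error at most $1/2-\gamma$, AdaBoost reaches training error $\varepsilon$ in $O((1/\gamma^2)\log(1/\varepsilon))$ rounds [5]. If in addition their positive predictions are never wrong, Aslam's InfoBoost [1] needs only $O((1/\gamma)\log(1/\varepsilon))$ rounds, like greedy covering [7].

Hatano [6, Theorem 2] connected the two rates. Suppose that, from the second round on, each weak hypothesis has error at most $1/2-\gamma$, and that false positives make up at most a fraction $\tau\le 1/2$ of this error. Then InfoBoost reaches training error $\varepsilon$ in $O(K\log(1/\varepsilon))$ rounds, where

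$$K=\frac{\tau}{\gamma^2}+\frac{1-2\tau}{\gamma}.$$

(We follow Theorem 2 and Table 1 of [6]. The introduction there has the two denominators exchanged.)

The only earlier proof we know is the outline in [6]. It quotes a formula for the normalizing constant in terms of two conditional edges and bounds this formula by concavity. It then invokes the fact that the two labels have equal weight, and omits the remaining calculation. Bressan et al. [2, 3] have since characterized which false-positive and false-negative guarantees can be boosted at all, which is a different question.

In this paper, we give a complete proof that $1+\lceil 2K\ln(1/\varepsilon)\rceil$ rounds suffice under the same assumptions. It rests on one observation: *on each side of the weak hypothesis, InfoBoost replaces the weights of the two labels by their geometric mean.* This shows at once that the labels become balanced and that the total weight falls by at least a fraction $(\sqrt{\mathrm{tp}}-\sqrt{\mathrm{fp}})^2$, where tp and fp are the weights of the true and false positives. The two assumptions then bound $\mathrm{tp}-\mathrm{fp}$ and $\mathrm{fp}$ directly. We need no conditional edges, no Jensen step, and no check that the rate is monotone in $\tau$ and $\gamma$. The same argument gives the application in [6] to linear threshold functions, without the two-case lemma used there.

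The ingredients are known. The product bound and the square-root formula for the normalizing constant are due to Schapire and Singer [9]. The squared difference of square roots is the criterion that Cohen and Singer [4] use for rules that abstain. The balance of the labels is used in [6, 7], and inequality (2) below is the familiar comparison of Hellinger distance with triangular discrimination. Our contribution is the shorter route from these ideas to Hatano's bounds, and we prove every step.

## 2 Preliminaries

Fix a sample $S=\{(\boldsymbol{x}_1,y_1),\dots,(\boldsymbol{x}_m,y_m)\}$ with $\boldsymbol{x}_i\in X$ and $y_i\in\{-1,+1\}$. For a distribution $D$ on $S$ and a hypothesis $h:X\to\{-1,+1\}$, the weights of the four outcomes are denoted as follows.

| | $y=+1$ | $y=-1$ |
|---|---|---|
| $h(\boldsymbol{x})=+1$ | $\mathrm{tp}_D(h)$ | $\mathrm{fp}_D(h)$ |
| $h(\boldsymbol{x})=-1$ | $\mathrm{fn}_D(h)$ | $\mathrm{tn}_D(h)$ |

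We call the two rows the *sides* of $h$, and put $\mathrm{err}_D(h)=\mathrm{fp}_D(h)+\mathrm{fn}_D(h)$. We say that $D$ is *balanced* if each label has weight $1/2$. For a real-valued $F$, the training error $\widehat{\mathrm{err}}_S(F)$ is the fraction of indices $i$ with $y_iF(\boldsymbol{x}_i)\le0$, so ties count as mistakes. Throughout, $0<\varepsilon<1$.

**Definition 1 ([6]).** We call $h$ a *$(\tau,\gamma)$-weak hypothesis* for $D$ when $\mathrm{err}_D(h)=1/2-\gamma$ and $\mathrm{fp}_D(h)=\tau\cdot\mathrm{err}_D(h)$.

## 3 Our Analysis

Figure 1 states InfoBoost. Within round $t$, we write $\mathrm{tp},\mathrm{fp},\mathrm{fn},\mathrm{tn}$ for the four weights of $h_t$ under $D_t$.

> **InfoBoost**
>
> 1. Let $D_1$ be uniform on $S$.
> 2. For $t=1,\dots,T$:
>    - a) Obtain a hypothesis $h_t$ for $D_t$.
>    - b) Define the vote $g_t(\boldsymbol{x})=\frac12\ln\frac{\mathrm{tp}}{\mathrm{fp}}$ if $h_t(\boldsymbol{x})=+1$, and $g_t(\boldsymbol{x})=\frac12\ln\frac{\mathrm{fn}}{\mathrm{tn}}$ otherwise.
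>    - c) Put $D_{t+1}(i)=D_t(i)\,e^{-y_ig_t(\boldsymbol{x}_i)}/Z_t$, where $Z_t$ is the normalizing constant.
> 3. Return $h_{\mathrm{final}}=g_1+\dots+g_T$.

Figure 1: InfoBoost. In the notation of [6], $g_t(\boldsymbol{x})=\alpha_t(h_t(\boldsymbol{x}))\,h_t(\boldsymbol{x})$.

Zero weights occur, for instance when $\tau=0$, and we treat them as in a decision list. A side on which only one label has weight votes $\pm\infty$ for that label, and a side with no weight votes $0$. The earliest infinite vote fixes the value of a sum, and an example of weight zero keeps weight zero. Thus an example loses all its weight exactly when an infinite vote classifies it correctly for good. If $Z_t=0$, the algorithm stops with no training error and all our error bounds hold, so we assume $Z_t>0$.

We begin with the standard product bound.

**Lemma 1 ([9]).** $\widehat{\mathrm{err}}_S(h_{\mathrm{final}})\le Z_1\cdots Z_T$.

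*Proof.* Unrolling step 2c gives $e^{-y_ih_{\mathrm{final}}(\boldsymbol{x}_i)}=mZ_1\cdots Z_T\,D_{T+1}(i)$. The left side is at least $1$ at each mistake, and the right side sums to $mZ_1\cdots Z_T$. ∎

The next lemma makes no assumption on $h_t$.

**Lemma 2.** *In every round, $D_{t+1}$ is balanced and*

$$Z_t\le 1-\big(\sqrt{\mathrm{tp}}-\sqrt{\mathrm{fp}}\big)^2. \tag{1}$$

*Proof.* Consider a side on which the labels $+1$ and $-1$ have weights $a$ and $b$. Before normalization, the update multiplies these by $\sqrt{b/a}$ and $\sqrt{a/b}$, so both become $\sqrt{ab}$. (If $ab=0$, both become $0$.) Hence $D_{t+1}$ is balanced, and this side loses weight $a+b-2\sqrt{ab}=(\sqrt a-\sqrt b)^2\ge 0$. Counting only the loss on the side $h_t=+1$ gives (1). ∎

To estimate the loss, we note that for $a>b\ge0$,

$$\frac1{(\sqrt a-\sqrt b)^2}=\frac{(\sqrt a+\sqrt b)^2}{(a-b)^2}\le\frac{2(a+b)}{(a-b)^2}=\frac{2}{a-b}+\frac{4b}{(a-b)^2}. \tag{2}$$

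**Theorem 1 (Theorem 2 of [6]).** *Let $0<\gamma\le1/2$ and $0\le\tau\le1/2$. Suppose that for $t=2,\dots,T$, the hypothesis $h_t$ is $(\tau_t,\gamma_t)$-weak for $D_t$, with $\gamma_t\ge\gamma$ and $\tau_t\le\tau$. Then*

$$\widehat{\mathrm{err}}_S(h_{\mathrm{final}})\le e^{-(T-1)/(2K)},\qquad\text{where } K=\frac{\tau}{\gamma^2}+\frac{1-2\tau}{\gamma}.$$

*In particular, the training error is at most $\varepsilon$ when $T=1+\lceil2K\ln(1/\varepsilon)\rceil$.*

*Proof.* Let $t\ge2$. By Lemma 2, $D_t$ is balanced, so $\mathrm{tp}+\mathrm{fn}=1/2$. The assumptions therefore give

$$\mathrm{tp}-\mathrm{fp}=\tfrac12-\mathrm{err}_{D_t}(h_t)\ge\gamma
\qquad\text{and}\qquad
\mathrm{fp}=\tau_t\,\mathrm{err}_{D_t}(h_t)\le\tau\big(\tfrac12-\gamma\big).$$

Substituting into (2), we get

$$\frac1{(\sqrt{\mathrm{tp}}-\sqrt{\mathrm{fp}})^2}\le\frac2\gamma+\frac{4\tau(1/2-\gamma)}{\gamma^2}=2K.$$

By (1), $Z_t\le1-1/(2K)\le e^{-1/(2K)}$ for $t\ge2$, and $Z_1\le1$. Lemma 1 completes the proof. ∎

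Since $K\ge1/\gamma\ge2$, the number of rounds is $O(K\log(1/\varepsilon))$ for $\varepsilon\le1/2$. The two terms of (2) explain the interpolation: the first is the covering rate, and the second is the price of false positives. Table 1 lists the resulting bounds.

| $\tau=0$ | $0<\tau<1/2$ | $\tau=1/2$ |
|---|---|---|
| $\dfrac2\gamma$ | $\dfrac{2\tau}{\gamma^2}+\dfrac{2(1-2\tau)}{\gamma}$ | $\dfrac1{\gamma^2}$ |

Table 1: The coefficient of $\ln(1/\varepsilon)$ in the number of rounds given by Theorem 1.

## 4 Application to Linear Threshold Functions With Biases

For $0<\rho,\delta<1$, the class $LTF_N(\rho,\delta)$ of [6] consists of the functions

$$f(\boldsymbol{x})=\mathrm{sign}(\boldsymbol{v}\cdot\boldsymbol{x}+1-\delta)$$

on $\{-1,+1\}^N$ such that $\|\boldsymbol{v}\|_1=1$ and $|\boldsymbol{v}\cdot\boldsymbol{x}+1-\delta|\ge\rho$ for all $\boldsymbol{x}$. The bound below extends that of Hatano and Watanabe [8] for $r$-of-$k$ functions. The base hypotheses are the literals $\pm x_j$. No selection rule is specified in [6], so we use the rule of [9], which minimizes $Z_t$.

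**Theorem 2 (Theorem 3 of [6]).** *Let $S$ be labeled by some $f\in LTF_N(\rho,\delta)$, and let each $h_t$ be a literal minimizing $Z_t$. Then $\widehat{\mathrm{err}}_S(h_{\mathrm{final}})\le\varepsilon$ when $T=1+\lceil(4\delta/\rho^2)\ln(1/\varepsilon)\rceil$.*

*Proof.* Fix $t\ge2$. Let $\ell_j$ be the literal $x_j$ if $v_j\ge0$ and $-x_j$ otherwise, and let $\mathrm{tp}_j,\mathrm{fp}_j$ be its weights under $D_t$. The quantity

$$\sum_j|v_j|\,\mathbf 1[\ell_j(\boldsymbol{x})=+1]=\frac{1+\boldsymbol{v}\cdot\boldsymbol{x}}2$$

is at least $(\delta+\rho)/2$ on positive examples and at most $(\delta-\rho)/2$ on negative ones. Since $D_t$ is balanced,

$$a:=\sum_j|v_j|\,\mathrm{tp}_j\ge\frac{\delta+\rho}4,\qquad b:=\sum_j|v_j|\,\mathrm{fp}_j\le\frac{\delta-\rho}4.$$

Thus $a-b\ge\rho/2$, and the right side of (2) is at most $4/\rho+4(\delta-\rho)/\rho^2=4\delta/\rho^2$. The Cauchy–Schwarz inequality gives $\sum_j|v_j|\sqrt{\mathrm{tp}_j\,\mathrm{fp}_j}\le\sqrt{ab}$, so

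$$\sum_j|v_j|\Big(\sqrt{\mathrm{tp}_j}-\sqrt{\mathrm{fp}_j}\Big)^2\ge(\sqrt a-\sqrt b)^2\ge\frac{\rho^2}{4\delta}.$$

As $\sum_j|v_j|=1$, some literal has $(\sqrt{\mathrm{tp}_j}-\sqrt{\mathrm{fp}_j})^2\ge\rho^2/(4\delta)$. By (1) and the choice of $h_t$, we have $Z_t\le e^{-\rho^2/(4\delta)}$. Since $Z_1\le1$, Lemma 1 completes the proof. ∎

## References

[1] J. A. Aslam. Improving algorithms for boosting. In *Proc. COLT*, pages 200–207, 2000.

[2] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: A theory of generalized boosting. In *Proc. COLT*, 2025. arXiv:2412.08012.

[3] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Generalized adaptive boosting and the geometry of mistakes. arXiv:2611.12696, 2026.

[4] W. W. Cohen and Y. Singer. A simple, fast, and effective rule learner. In *Proc. AAAI*, pages 335–342, 1999.

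[5] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[6] K. Hatano. Boosting using classifiers with nearly one-sided error. Paper F-046, Department of Informatics, Kyushu University.

[7] K. Hatano and M. K. Warmuth. Boosting versus covering. In *Advances in Neural Information Processing Systems 16*, pages 1109–1116, 2003.

[8] K. Hatano and O. Watanabe. Learning r-of-k functions by boosting. In *Proc. ALT*, pages 114–126, 2004.

[9] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.
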